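# Learning the Spanning Tree and Neighbor Graphs of a Larger Labeled Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**—Graph-based bounds on the $m$-class Bayes error are computed from the minimal spanning tree (MST) or the $k$-nearest neighbor ($k$-NN) graph of a labeled sample. We ask how much of these graphs can be predicted before more data are collected, assuming only that the features have a density on $\mathbb R^d$. We show that $n$ observations can be cut into patches and reassembled into a synthetic sample of size $N=tn$ whose labeled MST and $k$-NN graph match those of a real sample of size $N$, up to isomorphism, at all but a small fraction of the points. For fixed $d$, $k$ and $m$, the expected fraction tends to zero whenever $N=o(n\ln n)$. One synthetic sample therefore predicts every statistic that is stable under edits of these graphs, including global ones. The best possible fraction is of order $\min\{1,kt/\ln n\}^{1/d}$, up to a logarithmic factor, in a range that includes $k$ a large multiple of $\ln\ln n$, $m$ of order $(\ln n)^4$, and $t\ge C\ln\ln n$. For the MST bound on the Bayes error alone, we obtain error $O((t+d)/\ln n)$ for any number of classes. For fixed $d\ge3$ and $C\ln\ln n\le t\le\ln n$, this is optimal up to a factor $\ln^2(2\ln n/t)$.

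**Index Terms**—meta learning, Bayes error rate, Friedman-Rafsky statistic, minimal spanning tree, sample amplification, minimax rates.

## I. Introduction

One purpose of meta-learning is to decide whether more data are worth collecting. The evidence for that decision is often a statistic of a graph built on the data at hand. Such statistics change with the sample size, so the decision depends on a graph that has not yet been observed. This paper studies how well that graph can be learned.

Let $(\mathbf X,Y)$ have law $P$ on $\mathbb R^d\times\{1,\dots,m\}$. Our only assumption is that the law $\mu$ of $\mathbf X$ has a Lebesgue density. The Bayes error rate (BER) is
$$\epsilon^m=1-\mathbb E\max_i P(Y=i\mid\mathbf X).$$
We observe $n\ge3$ i.i.d. pairs. We write $S_N$ for an independent sample of size $N=tn$, where $t\ge1$.

Yasaei Sekeh, Oselio and Hero [1] bound the BER by counting the edges of one global MST that join different classes. They close by asking how many samples their estimate needs. Without regularity assumptions there is no uniform answer, and the BER itself cannot be estimated at any uniform rate [5].

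We show that a related question does have a distribution-free answer. From $n$ observations one can learn almost the entire labeled MST of $S_N$, together with its $k$-NN graph, as long as $N=o(n\ln n)$ and $d,k,m$ are fixed.

### A. Related Work

The MST edge count is due to Friedman and Rafsky [2], and its limit to Henze and Penrose [3]. The bounds of [1] have the form of the Cover-Hart inequalities [4]. Convergence rates for Hölder densities appear in [6]. Snapp and Xu [7] extrapolate nearest neighbor error using an asymptotic expansion that requires smoothness. The stability of extrapolating the bias curve of ridge regression is studied in [8].

The closest distribution-free results concern discrete distributions. Good and Toulmin [9] predict the number of unseen species, and Orlitsky, Suresh and Wu [10] show that this is possible up to sample size of order $n\ln n$. Valiant and Valiant [11] recover the whole histogram of species probabilities. Species can be treated separately, whereas the points of an MST interact at unbounded range.

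Axelrod et al. [12] introduced sample amplification in total variation. On an alphabet of size $q$, it adds only about $n/\sqrt q$ points. Comparing samples through their graphs allows a much larger gain.

We borrow several ideas. Newman and Sohler [13] showed that local statistics determine a hyperfinite graph up to few edits. Our partition combines separator arguments [14], shifted compressed quadtrees [15] and exponential decay for random samples [16]. Local exploration of an MST comes from sublinear algorithms [17]. Our weights perform stable analytic continuation, as studied in [18]. The lower bounds use Chebyshev moment matching [19], secret sharing [20] and a reduction from parity to connectivity [21].

### B. Contribution

Our first contribution is an explicit synthetic sample whose labeled graphs are close to those of $S_N$. It is built once, without reference to any statistic. We also prove a lower bound that matches its error up to a logarithmic factor, provided $t$, $k$ and $m$ lie in the range stated after Theorem 2.

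Our second contribution concerns the bound of [1]. We forecast its value at size $N$ with error $O((t+d)/\ln n)$, and turn the forecast into an upper confidence bound on the BER. For fixed $d\ge3$ and $C\ln\ln n\le t\le\ln n$, this rate is nearly optimal. Species counts can be forecast with error $n^{-c/t}$ [10], so in this range the MST is exponentially harder as a function of $\ln n/t$.

### C. Organization of the paper

Section II defines the statistics and a distance between samples. Section III states the results, and Section IV describes the estimators. Section V concludes. All theorems are proved in the Appendix. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ denote constants depending only on $d$.

## II. The Graph Statistics and a Distance Between Samples

All point sets have distinct pairwise distances, as samples do almost surely. Fix a cover of $\mathbb R^d$ by $\gamma\le5^d$ cones of angular diameter less than $60^\circ$. If $u,v$ lie in one such cone translated to $p$, then
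$$|u-v|\le\max\{|u-p|,|v-p|\}.\tag{1}$$
In particular, every MST has maximum degree at most $\gamma$.

### A. Generalized Friedman-Rafsky Statistic

For a labeled set $S$, let $\mathfrak R^{(ij)}(S)$ count the MST edges joining classes $i$ and $j$. These edges are called dichotomous when $i\ne j$. Put
$$\mathfrak R(S)=\sum_{i<j}\mathfrak R^{(ij)}(S),\qquad r_N=\mathbb E\,\mathfrak R(S_N)/N .$$
The ratio $\mathfrak R(S_N)/N$ is the empirical upper bound of [1], and the lower bound of [1] is a function of it.

Root the tree at the first sample point. Given the features, the edge from any other point $x$ to its parent is dichotomous with probability at least $1-\max_iP(Y=i\mid x)$. Hence, for every $N$,
$$\epsilon^m\le r_N+1/N.\tag{2}$$

### B. Distance Between Labeled Samples

Let $\pi:S\to S'$ be a bijection between labeled sets of size $N>k$. Call $x\in S$ *faithful* if all of the following hold:

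1. $\pi$ maps the ordered list of the $k$ nearest neighbors of $x$ to that of $\pi x$.
2. $\pi$ maps the MST neighbors of $x$ onto those of $\pi x$.
3. $\pi$ preserves the labels of $x$ and of all these neighbors.

Define
$$\Delta_k(S,S')=\frac1N\min_\pi\#\{x\in S:\ x\text{ is not faithful}\}.$$
Inverting and composing bijections shows that $\Delta_k$ is symmetric and satisfies the triangle inequality.

### C. Statistics Controlled by the Distance

The leave-one-out error of the $k$-NN rule is $1$-Lipschitz for $\Delta_k$, and each $\mathfrak R^{(ij)}/N$ is $\gamma$-Lipschitz. The distance also controls global optimization problems. For example, the minimum cut criterion
$$\frac1N\min_{g:S\to\{1,\dots,m\}}\Big[\#\{x:g(x)\ne\text{label}(x)\}+\theta\,\#\{xy\in\mathrm{MST}:g(x)\neq g(y)\}\Big]$$
is $(1+\theta\gamma)$-Lipschitz for $\theta\ge0$, because $g$ can be transported by $\pi$.

## III. Bounds on the Forecasting Error

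### A. Forecasting the Whole Sample

Put
$$H=2+\frac{\ln n}{t+\ln m+\ln\ln n}.$$

**Theorem 1.** *There is a randomized procedure that turns $n$ observations into a labeled set $\hat S$ of $N$ points such that, for every $P$ and every $1\le k<N$,*
$$\mathbb E\,\Delta_k(\hat S,S_N)\le C_d\Big(\frac{k\ln H}{H}\Big)^{1/d}.$$
*The procedure does not depend on $k$.*

The same bound holds for $\mathbb E\sup_\Phi|\Phi(\hat S)-\Phi(S_N)|$, where $\Phi$ ranges over all statistics that are $1$-Lipschitz for $\Delta_k$. The statistic may thus be chosen after seeing $\hat S$. For fixed $d$ and $k$, the bound tends to zero if $t=o(\ln n)$ and $m=n^{o(1)}$.

Note that $\hat S$ predicts the graphs and not the positions of future points. It is not additional training data.

The next theorem shows that the exponent $1/d$ and the horizon $n\ln n$ cannot be improved.

**Theorem 2.** *Suppose that $n\ge C_d$, $t\ge C_d$,*
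$$C_d\ln\Big(2+\frac{\ln n}t\Big)\le k\le\ln n,\qquad m\ge C_d\Big(k+\frac{\ln n}t\Big)^4 .$$
*Then every procedure satisfies*
$$\sup_P\mathbb E\,\Delta_k(\hat S,S_N)\ge c_d\min\Big\{1,\frac{kt}{\ln n}\Big\}^{1/d}.$$

If also $t\ge\ln m+\ln\ln n$, Theorems 1 and 2 determine the minimax error within a factor $C_d(\ln H)^{1/d}$. If $t/\ln n$ is bounded away from zero, Theorem 2 bounds the error away from zero for suitable fixed $k$ and $m$.

### B. Forecasting the Bayes Error Bound

For the single number $r_N$ the rate is faster, and it does not depend on $m$.

**Theorem 3.** *There is an estimator $\hat r$ such that, for every $d$, $m$ and $P$,*
$$\mathbb E|\hat r-r_N|\le\rho:=C\,\frac{t+d}{\ln n}.$$
*Moreover, with probability at least $1-Cn^{-1/9}$,*
$$\epsilon^m\le\hat r+\rho\le r_N+2\rho .$$

Thus, for fixed $d$, a sample of size $n$ certifies almost the same upper bound on the BER as a sample of any size $o(n\ln n)$. The rate is close to optimal already for two classes.

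**Theorem 4.** *Let $d\ge3$, $m\ge2$, $n\ge C_d$ and $C_d\ln\ln n\le t\le\ln n$. Every estimator satisfies*
$$\sup_P\mathbb E|\hat r-r_N|\ge c_d\,\frac{t/\ln n}{\ln^2(2\ln n/t)} .$$

Beyond the horizon, no valid upper bound can keep up with the MST statistic.

**Proposition 1.** *Let $m=2$, fix $d\ge1$, and let $t/\ln n\to\infty$. Suppose that $U_n$ is computed from $n$ observations and that $\Pr(U_n\ge\epsilon^m)\ge1-\alpha$ for every $P$. Then there are distributions $P_n$ for which $r_N\to0$, while $U_n\ge\frac12-o(1)$ with probability at least $1-\alpha-o(1)$.*

## IV. Learning the Larger Sample from Data

Both estimators compute a statistic on subsamples of $L=\lfloor(\ln n)/16\rfloor$ different sizes and combine the results linearly. When $L=0$ the upper bounds are trivial.

### A. Extrapolation Weights

Set $\zeta_0=1/(4t)$. For $1\le i\le L$, set $\zeta_i=1+i/L$ and $z_i=n/(4\zeta_i)$, so that $z_i\in[n/8,n/4]$. For an integer $J\ge0$ define
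$$B(\zeta)=\prod_{j=1}^L\frac{\zeta-\zeta_j}{\zeta+\zeta_j-\zeta_0},\qquad
w_i=-\frac{\zeta_0B(\zeta_0)}{\zeta_i(\zeta_i-\zeta_0)B'(\zeta_i)}\Big(\frac{2\zeta_0}{\zeta_i+\zeta_0}\Big)^J .$$

**Lemma 1.** *We have $\sum_i|w_i|\le n^{1/4}$. If $F$ is analytic on $\operatorname{Re}z>0$ and $|F(z)|\le(|z|/\operatorname{Re}z)^J$ there, then*
$$\Big|F(N)-\sum_iw_iF(z_i)\Big|\le4^Je^{-L/(8t)}.$$

### B. Tiles and Patches

Let $\sigma_i$, $i\in\mathbb Z$, be independent and uniform on $\{0,1\}^d$. The *cubes* are the sets
$$2^j\big([0,1)^d+v\big)+\sum_{i<j}2^i\sigma_i,\qquad j\in\mathbb Z,\ v\in\mathbb Z^d.$$
They form nested grids, each uniformly shifted. Almost surely, every bounded set lies in some cube.

Let $\mathcal M$ be a finite set of points, called *anchors*. A cube is *branching* if at least two of its $2^d$ children contain anchors. Let $\mathcal B$ consist of the branching cubes and their children, so that $|\mathcal B|\le(2^d+1)|\mathcal M|$.

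Two locations belong to the same *tile* if they lie in the same members of $\mathcal B$. A *patch* of $S$ is a nonempty intersection of $S$ with a tile. Two patches have the same *type* if some bijection between them preserves the labels and the order of all pairwise distances.

Let $\mathcal T$ be the set of types with at most $K$ points. For $\tau\in\mathcal T$, let $h_\tau(S,\mathcal M)$ be the number of points of $S$ lying in patches of type $\tau$.

### C. The Synthetic Sample

Take $K=\lfloor c_d(H-2)\rfloor$, $s=K/(3\ln K)$ and $J=K+2^{d+2}$. If $K<5$, output any set. Otherwise $s\ge1$, and we proceed as follows.

1. Draw the grids.
2. For each $i\le L$, draw independent Poisson numbers with means $z_i$ and $z_i/s$. Use that many observations, disjointly, as points and as anchors. Let $h^{(i)}$ be the resulting histogram. Subsamples for different $i$ may overlap.
3. Put $\hat h=N\sum_iw_ih^{(i)}/z_i$.
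4. For each type $\tau$, take $\lfloor\max(\hat h_\tau,0)/|\tau|\rfloor$ copies of an observed patch of that type.
5. Discard copies until at most $N$ points remain, and add single points to reach $N$.
6. Place all these pieces farther apart than their diameters. Perturb them slightly to make distances distinct without changing types.

The observations run out in step 2 with probability at most $Le^{-cn}$, and the output is then arbitrary. This event is negligible in all our bounds, so we analyze exact Poisson subsamples.

### D. The Forecast of the MST Statistic

For an MST edge $e$, let $s_1,s_2$ be the sizes of the two clusters that $e$ merges in Kruskal's algorithm. Define
$$\mathfrak R_K(S)=\sum_{e\text{ dichotomous}}\ \sum_{i=1}^2\Big(1-\frac{s_i}{\min\{s_1+s_2,K+1\}}\Big)_+ .\tag{3}$$
Here we take $K=J=\lfloor c\ln n/(t+d)\rfloor$. The estimator $\hat r$ is $\sum_iw_i\mathfrak R_K(S^{(i)})/z_i$, clipped to $[0,1]$, where $S^{(i)}$ is a Poisson subsample of mean size $z_i$. It needs $O(\ln n)$ MST computations, however large $m$ is.

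## V. Conclusion

In fixed dimension, with $k$ and $m$ fixed, $n$ labeled observations determine almost all of the labeled MST and $k$-NN graph of a sample of size $o(n\ln n)$. No smoothness is needed, and in general the horizon cannot be extended.

The errors decay only as powers of $t/\ln n$, and the lower bounds show that this is unavoidable in the ranges they cover. The constant in Theorem 1 grows quickly with $d$, and we make no claim about performance at practical sample sizes. We leave open the logarithmic gaps, the sharp rate for small $k$ or $m$, and the rate for $r_N$ when $d\le2$.

## Appendix

We use two standard facts about a Poisson process $\Pi$ with finite intensity measure $\Lambda$ [23]. The first is the Poincaré inequality,
$$\operatorname{Var}f(\Pi)\le\int\mathbb E\big(f(\Pi\cup\{x\})-f(\Pi)\big)^2\Lambda(dx).$$
The second is the Mecke formula: the expected sum of $f(x_1,\dots,x_j,\Pi)\ge0$ over distinct points of $\Pi$ equals $\int\mathbb Ef(x_1,\dots,x_j,\Pi\cup\{x_1,\dots,x_j\})\,d\Lambda^j$.

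Call a function $g$ *$j$-dominated* if it is analytic on $\operatorname{Re}z>0$, nonnegative on the positive axis, and satisfies
$$|g(z)|\le(|z|/\operatorname{Re}z)^j\,g(\operatorname{Re}z).$$
The function $z^je^{-uz}$ is $j$-dominated for $u\ge0$. Orders add under products. Nonnegative sums and integrals preserve the order, provided they are locally bounded on the positive axis.

### A. Lemma 1

Put
$$G(\zeta)=F\Big(\frac n{4\zeta}\Big)\Big(\frac{2\zeta_0}{\zeta+\zeta_0}\Big)^J .$$
Then $G(\zeta_0)=F(N)$, and $|G|\le4^J$ on the half-plane $\operatorname{Re}\zeta\ge\zeta_0/2$. On its boundary line, $|B|=1$. Integrate
$$G(\zeta)\,\frac{B(\zeta_0)}{B(\zeta)}\,\frac{\zeta_0}{\zeta(\zeta-\zeta_0)}$$
along this line and close the contour on the right. The integrand is $O(|\zeta|^{-2})$, and its residues sum to $F(N)-\sum_iw_iF(z_i)$.

Since $\frac1{2\pi}\int\zeta_0(y^2+\zeta_0^2/4)^{-1}dy=1$, this sum is at most $4^J|B(\zeta_0)|$ in modulus. Moreover,
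$$|B(\zeta_0)|=\prod_j(1-\zeta_0/\zeta_j)\le e^{-L/(8t)}.$$

Finally, $|w_i|\le1/|B'(\zeta_i)|\le4^LL^{L-1}/\big((i-1)!\,(L-i)!\big)$. Summing gives $\sum_i|w_i|\le(8e)^L\le e^{4L}\le n^{1/4}$. ∎

### B. Theorem 1

We may assume $K\ge5$ and $k\le s$, since otherwise the claimed bound exceeds one for large $C_d$.

Warren's theorem [22] states that $p\ge v$ real polynomials of degree at most $D$ in $v$ variables take at most $(4eDp/v)^v$ sign vectors in $\{\pm1\}^p$. Applied to differences of squared distances, it gives $|\mathcal T|\le Km^K(22K^3)^{dK}$. For small $c_d$ we therefore have
$$|\mathcal T|\le n^{1/4},\qquad K\le L/(32t).\tag{4}$$

Condition on the grids until Step 4. Let $\bar h(z)$ be the mean histogram when the points and anchors are independent Poisson processes with intensities $zP$ and $(z/s)\mu$.

*Step 1: The mean histogram is analytic.* Every tile has the form $T=A\setminus Q$. Here $A$ is $\mathbb R^d$ or a child of a branching cube, and one of the following holds:

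- $Q=\emptyset$, and $A$ contains at most one anchor.
- $Q\subsetneq A$ is branching, and $T$ contains no anchor.

Indeed, if a non-branching $A$ contains two or more anchors, take $Q$ to be the smallest cube containing all its anchors. Conversely, these conditions imply that $A\setminus Q$ is a tile.

Index the possible tiles by the countably many pairs $(A,Q)$, and let $p_T(z)$ be the probability that $T$ occurs. Occurrence depends only on whether each of at most $2^{d+1}$ disjoint regions contains zero, one, or at least two anchors. The regions are $T$, the siblings of $A$ and the children of $Q$.

Hence $p_T$ is a sum of products of at most $2^{d+1}$ factors of the forms
$$e^{-uz},\qquad uze^{-uz},\qquad\int_0^uz^2ve^{-vz}\,dv.\tag{5}$$
Each factor is $2$-dominated, so $p_T$ is $J_0$-dominated with $J_0=2^{d+2}$. For a type $\tau$ with $j$ points,
$$\bar h_\tau(z)=\sum_Tp_T(z)\,\frac{j\,z^je^{-z\mu(T)}}{j!}\;P^{\otimes j}\{\text{all points lie in }T\text{ and have type }\tau\}.$$
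Thus $\bar h_\tau$ is $J$-dominated. Also $\sum_\tau\bar h_\tau(x)\le x$ for real $x>0$. Lemma 1 therefore applies to $\sum_\tau\pm\bar h_\tau(z)/z$ for every choice of signs. With (4), this gives
$$\|\mathbb E\hat h-\bar h(N)\|_1\le N4^Je^{-L/(8t)}\le C_dNe^{-K}.\tag{6}$$

*Step 2: Large patches are rare.* For real $z$, each factor in (5) is at most four times its value at $z/2$. The factor belonging to $T$ is of one of the first two forms, and gains an additional $e^{-z\mu(T)/(2s)}$. Therefore
$$p_T(z)\le2^{J_0}e^{-z\mu(T)/(2s)}\,p_T(z/2).$$
If $X$ is Poisson with mean $\lambda$, then
$$\mathbb E[X\mathbf 1_{X>K}]=\lambda\Pr(X\ge K)\le\lambda e^{\lambda/(2s)}\big(1+\tfrac1{2s}\big)^{-K}\le\lambda e^{\lambda/(2s)}/K .$$
Take $\lambda=N\mu(T)$ and sum over tiles. Since $\sum_T\mu(T)p_T(N/2)=1$, we obtain
$$N-\|\bar h(N)\|_1\le2^{J_0}N/K.\tag{7}$$

*Step 3: Fluctuations.* Adding a point changes $h$ by at most $2K$ in $\ell_1$. Adding an anchor creates at most one branching cube, so it adds at most $2^d+1$ members to $\mathcal B$ and removes none. Each new member splits at most one tile in two. Thus $h$ changes by at most $C_dK$.

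The Poincaré inequality gives $\sum_\tau\operatorname{Var}h_\tau\le C_dK^2z$. By Cauchy-Schwarz,
$$\mathbb E\|h-\bar h(z)\|_1\le C_dK\sqrt{z|\mathcal T|}.$$

For the analysis, give $S_N$ an independent Poisson anchor set $\mathcal M$ with intensity $(N/s)\mu$, and let $h^*=h(S_N,\mathcal M)$. The sample $S_N$ can be coupled with a Poisson sample so that they differ in at most $\sqrt N$ points on average. Combining these estimates with (4), (6), (7) and $\sum_i|w_i|\le n^{1/4}$ yields
$$\mathbb E\|\hat h-h^*\|_1+\mathbb E\big(N-\|h^*\|_1\big)\le C_dN\big(K^{-1}+Kn^{-1/8}\big)\le C_dN/K.\tag{8}$$

*Step 4: Tiles cut few neighborhoods.* Consider two families of closed balls. The first has, for each $x\in S_N$, the ball centered at $x$ that reaches its $k$-th neighbor. The second has, for each MST edge, the ball with that edge as a diameter.

Any location $p$ is interior to at most $\gamma k$ balls of the first family. To see this, consider those centers lying in one cone at $p$, and take the farthest. By (1), all the others are interior to its ball, so there are at most $k-1$ of them.

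Similarly, $p$ is interior to at most $\gamma^2$ balls of the second family. Otherwise there are two such edges $ab$ and $a'b'$, with $|a-b|>|a'-b'|$, such that $a,a'$ share a cone at $p$ and so do $b,b'$. By (1), the walk $a,a',b',b$ then uses only edges shorter than $ab$. This is impossible for an MST edge.

Call a ball *cut* if it is not contained in one tile. A cut ball meets the boundary of some member of $\mathcal B$. Put $\theta=(k/s)^{1/d}\le1$. Over the random grids, a ball of radius $r$ meets the boundary of some cube of side greater than $r/\theta$ with probability at most $2d\theta$.

Every other cut ball meets the boundary of a member of $\mathcal B$ with side $\ell\le r/\theta$. It then contains a ball of radius $\theta\ell$ lying within distance $2\theta\ell$ of that boundary. This neighborhood has volume at most $C_d\theta\ell^d$. By the two overlap bounds, each member of $\mathcal B$ accounts for at most $C_dk\theta^{1-d}$ such balls.

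The number $V$ of cut balls therefore satisfies
$$\mathbb EV\le C_d\big(N\theta+(N/s)\,k\theta^{1-d}\big)\le C_dN(k/s)^{1/d}.\tag{9}$$

*Step 5: Matching the samples.* Put $E=\|\hat h-h^*\|_1+K|\mathcal T|$. After rounding, the histogram of the copies is within $E$ of $h^*$. Discarding removes at most $E+K$ further points.

Match as many patches of $S_N$ as possible to copies of the same type, and extend this matching to a bijection $\pi$. The number $u$ of points outside matched patches satisfies
$$u\le N-\|h^*\|_1+2E+K.$$

A point in a matched patch whose ball is not cut keeps its neighbor list and the labels on that list.

An MST edge of $S_N$ inside a patch belongs to the MST of that patch. The latter depends only on the type, and the MST of each copy is contained in the MST of $\hat S$. So all but at most $V+u$ tree edges of $S_N$ lie in matched patches and map to tree edges of $\hat S$. Both trees have $N-1$ edges, so at most $V+u$ edges of the second tree remain.

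Excluding the endpoints of the remaining edges in both trees gives $N\Delta_k(\hat S,S_N)\le5(V+u)$. The theorem follows from (8), (9) and $s\ge c_dH/\ln H$. ∎

### C. Theorem 3

We may assume $K\ge1$. For small $c$, we have $K\le L/(32t)$ and $\gamma^{K+1}\le n^{1/8}$.

Run Prim's algorithm on $S$ from $x$. Let $\xi_j(x)$ indicate that the longest of its first $j$ edges is dichotomous, with $\xi_j(x)=0$ if $|S|\le j$.

Consider an MST edge $e$ merging clusters of sizes $s_1,s_2$. It can be the longest edge so far only if $x$ lies in one of these clusters. From a point of the first cluster, the algorithm exhausts that cluster, crosses $e$, and exhausts the second cluster. Its next edge, if any, is longer than $e$. So $e$ is the longest edge exactly for $s_1\le j<s_1+s_2$.

Summing the weights $1/(j(j+1))$ over these $j$ and $x$, and comparing with (3), gives
$$\mathfrak R_K(S)=\sum_{x\in S}\sum_{j=1}^K\frac{\xi_j(x)}{j(j+1)}.$$
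When $K\ge|S|$, every dichotomous edge has weight one in (3). Consequently,
$$0\le\mathfrak R(S)-\mathfrak R_K(S)\le|S|/(K+1).\tag{10}$$

A tuple $(x_0,\dots,x_j)$ is the initial sequence visited from $x_0$ exactly when two conditions hold. It must be in Prim order within itself, and no other point may lie in
$$U=\bigcup_{i=1}^j\big\{x:\operatorname{dist}(x,\{x_0,\dots,x_{i-1}\})<\operatorname{dist}(x_i,\{x_0,\dots,x_{i-1}\})\big\}.$$
For a Poisson sample of intensity $zP$, the Mecke formula writes $\mathbb E\sum_x\xi_j(x)$ as a nonnegative integral of $z^{j+1}e^{-z\mu(U)}$. This is $(j+1)$-dominated.

Hence $F(z)=\mathbb E\mathfrak R_K/z$, which is at most one on the positive axis, satisfies $|F(z)|\le(|z|/\operatorname{Re}z)^K$. Lemma 1 bounds the extrapolation bias by $4^Ke^{-L/(8t)}\le e^{-K}$.

Adding a point $y$ affects only explorations that reach $y$ within $K$ steps. They start within $K$ edges of $y$ in the new MST. Thus $\mathfrak R_K$ changes by at most $\gamma^{K+1}\le n^{1/8}$.

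By the Poincaré inequality, the unclipped estimator deviates from its mean by at most $Cn^{1/4+1/8-1/2}$ in expectation. Replacing a Poisson sample by $S_N$ changes $F(N)$ by at most $n^{1/8}N^{-1/2}$. Together with (10), this gives
$$|\hat r-r_N|\le C/(K+1)+Z,\qquad Z\ge0,\quad\mathbb EZ\le Cn^{-1/8}.$$
This proves the first claim. Markov's inequality gives $Z\le1/\ln n$ with probability at least $1-Cn^{-1/9}$, and (2) then gives the second. ∎

### D. Two Indistinguishable Priors

A *block* is a translate of a labeled distribution supported in a fixed bounded set. Blocks are placed along the first axis, as far apart as we wish.

**Lemma 2.** *Let $\kappa\ge2$, and let $\mathcal Q_+,\mathcal Q_-$ be priors on blocks under which $\kappa-1$ conditionally i.i.d. points have the same joint law. Let $\beta\ge4$, $\delta=(2/\beta)^{\kappa-1}$ and*
$$0<\beta a\le c_0\min\{(\kappa-1)^2/\ln n,\ \ln n\},\tag{11}$$
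*where $c_0$ is a small absolute constant. There are random mixtures $P_+,P_-$ of blocks with the following properties, uniformly as $n\to\infty$.*

*(i) The laws of their samples of size $n$ are at total variation distance $o(1)$.*

*(ii) With probability at least $1-2\sqrt\delta-o(1)$, the blocks of $P_\pm$ are of two kinds. Regular blocks are draws from $\mathcal Q_\pm$ and have a common mass in $[0.49a/n,\,0.51a/n]$. Irregular blocks are heavier, and have total mass at most $\sqrt\delta$.*

*Proof.* Put $D=\lceil2\ln n\rceil$ and $b=D/20$. By (11), $\beta a\le b/2$. Let $y_0,\dots,y_D$ be the extremal points of the degree $D$ Chebyshev polynomial $T$ on $[\beta a,b]$, and let $\phi_i$ be their Lagrange basis. The signs of $\phi_i(a)$ alternate, so
$$\sum_i|\phi_i(a)|=|T(a)|\le\exp\big(2D\sqrt{2\beta a/b}\big)\le2^{\kappa-1},$$
where the last step uses (11).

Let $\nu$ be the signed measure with mass $1$ at $a$ and mass $-\phi_i(a)(a/y_i)^\kappa$ at $y_i$. Then
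$$\int y^r\,d\nu=0\quad(\kappa\le r\le\kappa+D),\qquad\int_{y>a}y\,d|\nu|\le\delta a.\tag{12}$$

Draw $G=\lceil2n/\mathbb Ey\rceil$ independent weights $y$ from $|\nu|/\|\nu\|$. For $P_+$, give each weight a block from $\mathcal Q_+$ or $\mathcal Q_-$ according to the sign of $\nu$ at $y$. For $P_-$, reverse the signs. Normalize by the total weight $W$.

We have $\mathbb EW=2n+O(\ln n)$ and $\operatorname{Var}W=O(n\ln n)$. Chebyshev's inequality, Markov's inequality and (12) now give (ii), with the blocks of weight $a$ being regular.

For (i), first observe a Poisson process with the unnormalized intensity. The blocks are independent. Within one block, outcomes with fewer than $\kappa$ points have the same probability under both priors. Expanding $e^{-y}$ and using (12), the total variation distance for one block is at most
$$\frac1{\|\nu\|}\sum_{j\ge\kappa}\Big|\int\frac{e^{-y}y^j}{j!}\,d\nu\Big|\le\mathbb Ey\sum_{r>D}\frac{2^rb^{r-1}}{r!}\le3^{1-D}\,\mathbb Ey .$$
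The sum over all blocks is $O(1/n)$. With probability $1-o(1)$ the process has at least $n$ points, and $n$ of them chosen at random form an i.i.d. sample from $P_\pm$. ∎

When $\delta$ is small and $n$ is large, we can couple the two experiments so that, with probability at least $1/2$, the observed samples coincide and (ii) holds for both. Suppose that the two targets are at expected distance at least $\varepsilon$ whenever (ii) holds for both. The triangle inequality then shows that every procedure has worst-case risk at least $\varepsilon/4$.

### E. Theorem 2

*Construction.* Put $b_d=(2\lceil\sqrt{d+3}\rceil+1)^d$ and $\lambda=k/(2b_d)$. Let $\ell$ be the least integer with
$$A:=\lambda\ell^d\ge C'(k+\ln n/t),$$
where $C'$ is large and depends only on $d$. Then $A$ is of order $k+\ln n/t$, and $\ell^d$ is of order $1+\ln n/(kt)$.

Let $\kappa=\lfloor A/10\rfloor$, and choose a prime $q\in[400A^2,800A^2]$. The assumption on $m$ allows us to use labels in $\mathbb F_q^2$.

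A block is uniform on $[0,\ell]^d$, which we divide into $q$ equal slabs indexed by $\mathbb F_q$. Points in slab $i$ have label $(i,f(i))$. Under $\mathcal Q_+$, $f$ is a uniform polynomial of degree less than $\kappa$. Under $\mathcal Q_-$, it is a uniform monic polynomial of degree $\kappa$.

Any $\kappa$ values of $f$ at distinct slabs are independent and uniform under both priors. On the other hand, a polynomial of the first kind agrees with one of the second kind on at most $\kappa$ slabs.

Apply Lemma 2 with $\beta=4$ and $a=2A/t$. The first bound in (11) holds for large $C'$. The second holds because $k\le\ln n$ and $t\ge C_d$.

Fix $P_\pm$ satisfying (ii), and let $S_\pm$ be their samples of size $N$. A regular block has expected count between $0.98A$ and $1.02A$.

*Good blocks.* Call a regular block of $S_+$ *good* if each of its $\ell^d$ unit cells contains between $\lambda/2$ and $2\lambda$ points, and no two of its points share a slab. Chernoff's bound, the lower bound on $k$ and the choice of $q$ show that this has probability at least $3/4$. So the expected number of good blocks is at least $N/(2A)$.

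In a good block, the $k$-NN list of a point includes all other points of its own cell and of the face-adjacent cells. This is because those points are within distance $\sqrt{d+3}$, and at most $2\lambda b_d=k$ points are that close.

Call a regular block of $S_-$ *good* if it contains more than $k$ points. Neighbor lists in such a block stay inside it. The expected number of points of $S_-$ outside good blocks is at most $CNe^{-cA}$.

Given a bijection $\pi:S_+\to S_-$, call $x$ *bad* if it is not faithful or if $\pi x$ is outside the good blocks. We claim that every good block of $S_+$ contains at least $\lambda\ell^{d-1}/(8d)$ bad points.

*Proof of the claim.* Suppose not. Delete each cell in which at least half of the points are bad. Fewer than $\ell^{d-1}/(2d)$ cells are deleted.

Join two independent uniform cells by the path that changes one coordinate at a time. This path visits any given cell with probability at most $d\ell^{1-d}$. It therefore avoids the deleted cells with probability at least $1/2$. Hence some connected component of the remaining cells contains at least $\ell^d/2$ cells.

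Two points that are not bad, and lie in equal or adjacent cells, have images in the same block of $S_-$. Thus at least $A/8$ points, in distinct slabs, map into one regular block with their labels preserved. The two polynomials then agree on more than $\kappa$ slabs, a contradiction.

Summing the claim over good blocks gives
$$\mathbb E\,\Delta_k(S_+,S_-)\ge\frac1{16d\ell}-Ce^{-cA}\ge\frac{c_d}\ell$$
for large $C'$. The coupling after Lemma 2 completes the proof. ∎

### F. Theorem 4

Put $H_0=\ln n/t\ge1$, $\kappa=\lceil C'H_0\ln(2H_0)\rceil$ and $\lambda=3\ln\kappa$, where $C'$ is large and depends only on $d$.

*Construction.* We encode bits $v_1,\dots,v_\kappa$ by twisting two wires. Let $\varphi$ be continuous on $[0,4\kappa]$, with $\varphi(0)=0$ and slope $\pi v_i/4$ on $[4i-4,4i]$. In the first three coordinates, place the following sites.

- At each height $y\in\{0,\frac14,\dots,4\kappa\}$, an axis site $(0,0,y)$ and two wire sites $(\pm\cos\varphi(y),\pm\sin\varphi(y),y)$.
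- Three connecting sites $(\frac14,0,0)$, $(\frac12,0,0)$ and $(\frac34,0,0)$.
- One bridge site $(\frac12,0,4\kappa)$.

There are $48\kappa+7$ sites. Each carries equal mass, uniform on a ball of radius $10^{-3}$ in $\mathbb R^d$. The bridge has label 2, and all other sites have label 1.

Under $\mathcal Q_+$ the bits are uniform with even sum, and under $\mathcal Q_-$ they are uniform with odd sum. The unordered set of sites at heights in $[4i-4,4i]$ depends only on $v_i$. Any $\kappa-1$ bits are uniform under both priors, so any $\kappa-1$ sample points have the same law.

Put $A=(48\kappa+7)\lambda$, which is of order $H_0\ln^2(2H_0)$. Apply Lemma 2 with $\beta=4$ and $a=2A/t$. The first bound in (11) holds because $\kappa/\ln\kappa$ is at least a large multiple of $H_0$. The second holds because $t\ge C_d\ln\ln n$.

*The MST computes the parity.* Call a block *complete* if $S_N$ has a point at every site. Consecutive sites along a wire, the axis or the connector are less than $0.32$ apart.

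In a complete block, edges shorter than $0.4$ therefore join the label 1 points into two clusters. The first contains the axis, the connector and the wire starting at $(1,0,0)$. The second is the other wire.

The sites of these two clusters are at distance at least $1$, and this distance is attained. Indeed, wires have radius $1$, and turn by at most $\pi/4$ per unit height. The bridge site is at distance at least $1/2$ from every other site, and exactly $1/2$ from the top of the axis.

If the sum is odd, the second wire ends at $(1,0,4\kappa)$, at distance $1/2$ from the bridge. The MST joins the bridge to both clusters, giving two dichotomous edges.

If the sum is even, every site of the second wire is at distance at least $\sqrt5/2>1.1$ from the bridge. That wire joins the first cluster directly, and there is one dichotomous edge.

No MST edge joins a bridge point of a complete block to another block. A point at one of the sites $(\pm1,0,4\kappa)$ is strictly closer to both ends of such an edge than they are to each other.

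*Counting.* Fix $P_\pm$ satisfying (ii). The number of regular blocks lies between $0.97N/A$ and $1.03N/A$. Each is incomplete with probability at most $(48\kappa+7)e^{-0.9\lambda}$.

Every dichotomous edge has a bridge point as an endpoint, and degrees are at most $\gamma$. So incomplete regular blocks contribute at most $2\gamma\lambda(48\kappa+7)e^{-0.9\lambda}$ such edges per regular block in expectation. Irregular blocks contribute at most $\gamma N\sqrt\delta$ in total.

For large $C'$ these terms are negligible, and
$$r_N(P_+)\le1.2/A,\qquad r_N(P_-)\ge1.8/A .$$
The coupling after Lemma 2 gives risk at least $c/A$. ∎

### G. Proposition 1

Let a block be uniform on the unit cube. Under $\mathcal Q_+$ it has one constant label, chosen by a fair coin. Under $\mathcal Q_-$ the label of each point is a fair coin. A single point has the same law in both cases.

Apply Lemma 2 with $\kappa=2$, $\beta=\sqrt{t/\ln n}$ and $a=c_0/(\beta\ln n)$. Then $\delta\to0$ and $at\to\infty$.

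When (ii) holds, $P_-$ has BER at least $(1-\sqrt\delta)/2$. So $U_n$ is at least this large with probability $1-\alpha-o(1)$ under the prior $P_-$. By (i), the same holds under the prior $P_+$, and hence under some realization of $P_+$ satisfying (ii).

For that realization, a dichotomous edge either joins two blocks or lies in an irregular block. There are at most $3n/a$ blocks, and the MST contains fewer edges between blocks than there are blocks. Therefore $r_N\le3/(at)+\sqrt\delta\to0$. ∎
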